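\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{A.}

\title{\LARGE \bf On Robustness Margins in Empirical Centroid Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Centroid Fictitious Play (ECFP) is known to learn equilibria of identical interests games when its non-summable step sizes and its best-response errors both tend to zero. We ask how far these two limits can be relaxed in a large population. We consider symmetric identical interests games with $n$ players in a single class, a fixed number $m\geq 3$ of actions, and payoffs in $[0,1]$; mixed actions are allowed. The largest persistent error that keeps the limiting regret below a small constant, in every such game and however the errors are chosen, is shown to be of order $(n\log n)^{-m/2}$. The upper and lower bounds agree up to a constant factor. The largest safe constant step size has the same order up to a power of $\log n$. In particular, for large $n$ and each step size between $n^{-m/2}\log^{3m}n$ and $1/n$, there is a game in which ECFP with exact, unique, pure best responses has an attracting cycle on which the regret repeatedly exceeds a positive constant independent of $n$.
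\end{abstract}

\section{Introduction}
A learning rule meant for a large population should tolerate small imperfections, and the tolerance should not deteriorate too quickly as the population grows. Empirical Centroid Fictitious Play (ECFP) \cite{ecfp} adapts Fictitious Play (FP) to large games by letting each player respond to a population average of past play.

Swenson, Kar and Xavier \cite{source} proved that ECFP is \emph{step-size robust} and \emph{best-response robust}. In an identical interests game it learns equilibria provided that:\\
(i) the step sizes $\gamma_t$ used to average past play are non-summable and tend to zero;\\
(ii) the amounts $\epsilon_t$ by which players fall short of optimizing tend to zero.

Neither limit needs a rate. However, a player who discounts the past geometrically violates (i), and a player who optimizes to a fixed precision violates (ii). This raises the question of the \emph{robustness margins} of ECFP: how large may $\gamma_t$ and $\epsilon_t$ remain before the long-run guarantee is lost?

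The main contribution of this paper is to answer this question for symmetric identical interests games with $n$ players in one class, a fixed number $m\geq3$ of actions, and payoffs in $[0,1]$. With mixed actions allowed, as in \cite{source}, the worst-case best-response margin is of order $(n\log n)^{-m/2}$. The worst-case step-size margin is the same up to a power of $\log n$. Both are therefore polynomial in $n$, but with an exponent that grows with the number of actions. The example for step sizes involves no errors and no tie-breaking. Fading memory alone sustains an attracting cycle, although all players have the same utility.

The exponent has a simple explanation. As a function of the centroid, the common payoff can have features of width about $n^{-1/2}$. The simplex has dimension $m-1$, so it can hold a winding corridor of this width and of length about $n^{(m-2)/2}$. An error of $\epsilon$ per player lets the centroid descend a slope of $n\epsilon$. When $\epsilon n^{m/2}$ is of order one, the population can give away a constant payoff along the corridor, regain it in one steep climb, and start again.

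Earlier robustness results concern a fixed game. The works \cite{bhs,lc,source,skxl} treat vanishing perturbations. The work \cite{cop} allows a persistent payoff perturbation of classical FP and describes the limit in terms of the approximate equilibria of the given game. For biased gradient methods, \cite{td} and \cite{blmp} bound the limiting error by a power of the bias, with constants that depend on the objective. Such constants decide whether the guarantee is useful in a large population, and to our knowledge their growth with $n$ has not been determined for ECFP. The lower bounds of \cite{ppsc,apps} for potential games concern the time needed to approach equilibrium, rather than the limiting behavior.

Several ideas are borrowed. The passage from the measure of nearly critical values to a limiting error follows \cite{td}, which uses Yomdin's quantitative Sard theorem \cite{yomdin}. To estimate that measure we adapt the talweg method of D'Acunto and Kurdyka \cite{dk}. Our examples are finite-game analogues of Whitney's function that is non-constant on an arc of critical points \cite{whitney}; see \cite{hurley} for recurrence in gradient flows when Sard's theorem fails. Nested oscillations are a familiar way to produce a long valley, as in Nesterov's Chebyshev--Rosenbrock functions \cite{go}.

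Section \ref{sec_prelim} fixes notation and Section \ref{sec_main} states the results. Sections \ref{sec_sard} and \ref{sec_upper} prove the positive result. Section \ref{sec_games} shows how to build games with a prescribed payoff function. Sections \ref{sec_errors} and \ref{sec_steps} give the two examples, and Section \ref{sec_concl} concludes. Three technical lemmas are proved in the appendix.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Symmetric Games}
Fix $m\geq3$ and put $d=m-1$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. We assume:
\begin{assumption}
\label{a_game}
There are $n\geq2$ players with the common action set $\{1,\ldots,m\}$. They share one utility function $u$, which takes values in $[0,1]$ and is invariant under permutations of the players.
\end{assumption}
We call this an \emph{$(n,m)$-game}. Let $\Delta\subset\mathbb{R}^m$ be the simplex of mixed strategies, with vertices $e_1,\ldots,e_m$, and let $U$ be the multilinear extension of $u$. For $x\in\Delta$ put
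$$\Phi(x):=U(x,\ldots,x),\qquad u_a(x):=U(e_a,x,\ldots,x).$$
For a differentiable function $f$ write $D_af(x):=\nabla f(x)\cdot(e_a-x)$. Then $\sum_a x_aD_af=0$ and $D_a\Phi=n(u_a-\Phi)$. The \emph{regret} at $x$ is
\begin{equation}
\label{def_g}
g(x):=\max_a u_a(x)-\Phi(x)=\frac1n\max_a D_a\Phi(x).
\end{equation}
It vanishes exactly when $(x,\ldots,x)$ is a symmetric Nash equilibrium. If $x$ is the average of $q_1,\ldots,q_n\in\Delta$, then $g(x)$ is also the average over $i$ of $\max_au_a(x)-U(q_i,x,\ldots,x)$. Hence it vanishes exactly when $(q_1,\ldots,q_n)$ is a mean-centric equilibrium. Thus $g$ measures both notions of learning used in \cite{source}.

\subsection{Empirical Centroid FP Setup}
The set of $\epsilon$-best responses to $x$ is the convex set
$$BR^\epsilon(x):=\Big\{b\in\Delta:\ \sum_a b_au_a(x)\geq\max_au_a(x)-\epsilon\Big\}.$$
In ECFP with a single class, each player picks an $\epsilon_t$-best response to the centroid $x(t)$ of the empirical distributions. Each empirical distribution then moves a fraction $\gamma_t$ of the way toward the new action. Averaging over the players gives
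\begin{equation}
\label{ecfp}
x(t+1)=x(t)+\gamma_t\big(b(t)-x(t)\big),\qquad b(t)\in BR^{\epsilon_t}(x(t)).
\end{equation}
As in \cite{source}, actions may be mixed and the initial action is arbitrary. Every solution of \eqref{ecfp} therefore arises in this way, with all players choosing $b(t)$, and we call it an \emph{ECFP process}. Consider the following conditions.
\begin{assumption}
\label{a_sum}
$\gamma_t\in[0,1]$ for all $t$, and $\sum_t\gamma_t=\infty$.
\end{assumption}
\begin{assumption}
\label{a_step}
$\gamma_t\to0$.
\end{assumption}
\begin{assumption}
\label{a_err}
$\epsilon_t\to0$.
\end{assumption}
In the present setting, the main theorem of \cite{source} says that A.\ref{a_game}--A.\ref{a_err} imply $g(x(t))\to0$.

\section{Robustness Margins of ECFP}
\label{sec_main}
The first result drops both A.\ref{a_step} and A.\ref{a_err}. It is uniform over games, and letting $\theta\to0$ recovers the statement just quoted.

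\begin{theorem}
\label{thm_upper}
Assume A.\ref{a_game}--A.\ref{a_sum}. Let $0<\theta\leq1/2$, and suppose that $\gamma_t\leq\theta$ and $\epsilon_t\leq\theta$ for all large $t$. Then every ECFP process satisfies
$$\limsup_{t\to\infty}g(x(t))\leq C\sqrt{\theta\,\big(n\log(n/\theta)\big)^{m/2}}.$$
\end{theorem}

The bound becomes trivial when $\theta$ is of order $(n\log n)^{-m/2}$. The next result shows that learning can indeed fail at that point, even with the classical steps $\gamma_t=1/(t+1)$.

\begin{theorem}
\label{thm_errors}
For all large $n$ there is an $(n,m)$-game with the following property. For every step-size sequence satisfying A.\ref{a_sum}--A.\ref{a_step}, some ECFP process with mixed actions and $\epsilon_t\equiv C(n\log n)^{-m/2}$ has $\limsup_{t}g(x(t))\geq c$.
\end{theorem}

In Theorem \ref{thm_errors} the errors are chosen adversarially. In the next theorem the initial point determines the whole process.

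\begin{theorem}
\label{thm_steps}
For all large $n$ and every $\gamma\in[n^{-m/2}\log^{3m}n,\ 1/n]$, there is an $(n,m)$-game in which ECFP with $\gamma_t\equiv\gamma$ and $\epsilon_t\equiv0$ has a periodic orbit such that:\\
(i) the best response is unique, hence pure, at every point of the orbit;\\
(ii) $g\geq c$ at some point of the orbit;\\
(iii) the orbit attracts every process that starts near it, both in this game and in all sufficiently close $(n,m)$-games.
\end{theorem}

For $\delta>0$, call a collection of processes \emph{$\delta$-safe} if $\limsup_tg(x(t))\leq\delta$ for each of them in every $(n,m)$-game. Let $\epsilon^*$ be the supremum of the $\epsilon$ for which the processes satisfying A.\ref{a_sum}--A.\ref{a_step} and $\epsilon_t\leq\epsilon$ are $\delta$-safe. Let $\gamma^*$ be the supremum of the $\gamma\leq 1$ for which the processes with $\epsilon_t\equiv0$ and a constant step size in $(0,\gamma]$ are $\delta$-safe.

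\begin{cor}
For each $m\geq3$ and each sufficiently small $\delta>0$ there is $c_\delta>0$, depending on $m$ and $\delta$, such that for all large $n$,
$$c_\delta(n\log n)^{-m/2}\leq\epsilon^*\leq C(n\log n)^{-m/2},\qquad c_\delta(n\log n)^{-m/2}\leq\gamma^*\leq n^{-m/2}\log^{3m}n.$$
\end{cor}
\begin{proof}
With $\theta=c_\delta(n\log n)^{-m/2}$, the square of the bound in Theorem \ref{thm_upper} is at most $Cc_\delta(1+\log(1/c_\delta))^{m/2}$. This is below $\delta^2$ for small $c_\delta$. The upper bounds are Theorems \ref{thm_errors} and \ref{thm_steps}.
\end{proof}

\section{Nearly Critical Values}
\label{sec_sard}
The proof in \cite{source} relies on Sard's theorem. We need a quantitative version suited to the simplex. Let $\Omega$ be the relative interior of $\Delta$, with coordinates $x_1,\ldots,x_d$.

\begin{lemma}
\label{lem_sard}
Let $W:\Omega\to\mathbb{R}$ have partial derivatives $P_j/P_0$, where $P_0,\ldots,P_d$ are polynomials of degree at most $K$, $K\geq 1$, and $P_0>0$ on $\Omega$. For $\eta>0$ and $0<\tau\leq1/2$ let
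$$Z:=\{x\in\Omega:\ x_a\geq\tau\ \text{ and }\ |x_aD_aW(x)|\leq\eta\ \text{ for all }a\}.$$
Then $W(Z)$ is a union of at most $CK^d$ intervals, and its measure is at most $C\eta K^{d-1}\log(1/\tau)$.
\end{lemma}
\begin{proof}
A subset of $\mathbb{R}^d$ defined by non-strict polynomial inequalities whose degrees sum to $s$ has at most $(2+s)^d$ components \cite{milnor}. This gives the first claim.

For the second claim, let
$$Q(x):=\sum_a\Big(\eta^{-2}\big(x_aD_aW(x)\big)^2+\tau/x_a\Big).$$
Then $Q\leq2m$ on $Z$, and $Q\to\infty$ at the boundary of $\Omega$. Consider the map $\Psi(x,\mu):=\nabla Q(x)-\mu\nabla W(x)$ from $\{\nabla W\neq0\}\times\mathbb{R}$ to $\mathbb{R}^d$. By Sard's theorem it has a regular value $p$ with $|p|\leq1$, so $\Gamma:=\Psi^{-1}(p)$ is a smooth curve. Put $\Gamma_0:=\Gamma\cap\{Q\leq2m+2\}$.

Almost every $v\in W(Z)$ is a regular value of $W$. For such $v$, the function $Q(x)-p\cdot x$ attains its minimum on $\{W=v\}$ at a point where $Q\leq2m+2$. Together with its Lagrange multiplier, this point lies on $\Gamma_0$. Hence $W(\Gamma_0)$ covers $W(Z)$ up to a null set.

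On $\Gamma_0$ we have $x_a\geq c\tau$ and $|D_aW|\leq C\eta/x_a$. Since $dW=\sum_aD_aW\,dx_a$, the area formula gives
\begin{equation}
\label{area}
|W(Z)|\leq\int_{\Gamma_0}|dW|\leq C\eta\sum_a\int_{\Gamma_0}\frac{|dx_a|}{x_a}\leq C\eta\sum_a\int_{c\tau}^1\#\big(\Gamma\cap\{x_a=s\}\big)\frac{ds}{s}.
\end{equation}

Almost every $s$ is a regular value of $x_a$ on $\Gamma$. Each point counted in \eqref{area} is then a nondegenerate solution of $\Psi=p$, $x_a=s$. At such a point some $\partial_jW$ is nonzero. Solve the $j$th equation for $\mu$, substitute into the others, restrict to the hyperplane $x_a=s$, and clear denominators. The point becomes a nondegenerate solution of $d-1$ polynomial equations of degree at most $CK$ in $d-1$ unknowns. By B\'ezout's theorem there are at most $(CK)^{d-1}$ such solutions for each $j$. Inserting this in \eqref{area} completes the proof.
\end{proof}

\section{Limiting Regret Below the Margins}
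\label{sec_upper}
Near the boundary of $\Delta$ the curvature of $\Phi$ can be of order $n^2$. Using this bound at every step would cost a factor of $n$ in the step-size margin. A logarithmic correction to $\Phi$ avoids the loss. Put
$$B(x):=\sum_a\log(1+nx_a),\qquad V:=\Phi+40\theta nB,\qquad C_1:=81m.$$

\begin{lemma}
\label{lem_lyap}
If $\gamma_t,\epsilon_t\leq\theta\leq1/n$, then $V(x(t+1))-V(x(t))\geq n\gamma_t\big(g(x(t))-C_1\theta\big)$.
\end{lemma}
\begin{proof}
Drop the index $t$, write $x^+$ for the next point, and let $\pi_a:=nb_a/(1+nx_a)$. By Taylor's formula and Lemma \ref{lem_curv} (see appendix),
$$\Phi(x^+)-\Phi(x)\geq n\gamma(g(x)-\epsilon)-20n\gamma^2\sum_a\pi_a.$$
Moreover, $1+nx_a^+\geq(1+nx_a)(1-\gamma)(1+\gamma\pi_a)$, with $\gamma\leq1/2$ and $\gamma\pi_a\leq1$. Hence
$$B(x^+)-B(x)\geq-2m\gamma+\frac\gamma2\sum_a\pi_a.$$
Multiply the second inequality by $40\theta n$ and add it to the first.
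\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}
Let $L:=\log(n/\theta)$. We may assume $\theta\leq1/n$, since otherwise the claim follows from $g\leq1$. Lemma \ref{lem_degree} (see appendix) gives a polynomial $P$ of degree at most $\min(n,C\sqrt{nL})$ with $\|\Phi-P\|_{C^1(\Delta)}\leq\theta^2$. We apply Lemma \ref{lem_sard} with
$$W:=P+40\theta nB,\qquad K:=\deg P+m,\qquad\tau:=\frac{\theta^2}{mn},\qquad\eta:=C\theta n.$$

Suppose that $g(x)\leq C_1\theta$. Then $D_a\Phi(x)\leq C_1\theta n$ for all $a$. Since $\sum_ax_aD_a\Phi=0$, it follows that $|x_aD_a\Phi(x)|\leq C_1\theta n$. Let $x':=(1-m\tau)x+\tau(1,\ldots,1)$. The function $x_aD_a\Phi$ is $Cn^2$-Lipschitz, and $|x_aD_aB|\leq m$ everywhere. Hence $x'\in Z$ if the constant in $\eta$ is large enough. As $V$ is $Cn$-Lipschitz, $V(x)$ lies within $C\theta^2$ of $W(x')\in W(Z)$.

By Lemma \ref{lem_lyap}, a late step can decrease $V$ only if $g(x(t))\leq C_1\theta$, and then by at most $C_1\theta^2n$. Every value crossed in such a step is thus within $C\theta^2n$ of $W(Z)$. Every value strictly between $\liminf V(x(t))$ and $\limsup V(x(t))$ is crossed downward infinitely often. Lemma \ref{lem_sard} and the bound $\theta K\leq C$ now give
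\begin{equation}
\label{osc}
\limsup_tV(x(t))-\liminf_tV(x(t))\leq C\theta nK^{d-1}L+C\theta^2nK^d\leq C\theta(nL)^{m/2}.
\end{equation}

Finally, suppose that $g(x(t))\geq\rho\geq4C_1\theta$ at a late time $t$. Let $t'$ be the first time at which $n\sum_{s=t}^{t'-1}\gamma_s>\rho/4$. A step of size $\gamma$ changes $g$ by at most $2n\gamma$, so $g(x(s))\geq\rho/2$ for $t\leq s<t'$. Lemma \ref{lem_lyap} gives $V(x(t'))-V(x(t))\geq\rho^2/16$. If this happens for infinitely many $t$, then \eqref{osc} forces $\rho^2\leq C\theta(nL)^{m/2}$. The value $\rho=4C_1\theta$ obeys a bound of the same form, and the theorem follows. \hfill$\square$

\section{Games with a Prescribed Payoff}
\label{sec_games}
From now on $n$ is large, and
$$h:=n^{-1/2}\log^3n,\qquad k:=\lfloor n/2\rfloor.$$
A quantity is \emph{negligible} if it is $O(n^{-s})$ for every $s$. A function $A$ on an open subset of $\mathbb{R}^m$, which may depend on $n$, is \emph{mild} if
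$$|\partial_a^jA|\leq C\,(Cj^2/h)^j\qquad\text{for all }j\geq0\text{ and all }a,$$
where $0^0=1$. By the Leibniz rule, sums and products of boundedly many mild functions are mild.

Fix a nondecreasing function $\sigma$ that equals $0$ on $(-\infty,-1/2]$, equals $1$ on $[1/2,\infty)$, and satisfies $|\sigma^{(j)}|\leq(Cj^2)^j$. The normalized integral of the standard bump $e^{-1/(1-4s^2)}$ has these properties. Any fixed derivative of $\sigma$, including $\sigma$ itself, composed with an affine function of slope $O(1/h)$, is mild.

Let $\mathbb{E}_x$ denote expectation when all actions are drawn independently from $x$. A real function $f$ on $\Delta$ has \emph{cost $M$} if there is $v:\{1,\ldots,m\}^k\to[-M,M]$ such that $\mathbb{E}_xv-f(x)$ is negligible in $C^1(\Delta)$. Lemma \ref{lem_cost} (see appendix) shows that if $A$ is mild on $(-2,2)^m$, then
\begin{equation}
\label{cost}
\operatorname{Re}\big(A(x)e^{i\omega\cdot x}\big)\ \text{ has cost }\ Ce^{CL^2}\qquad\text{whenever }|\omega|\leq L\sqrt n,\quad1\leq L\leq\log n.
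\end{equation}

In both examples the steep climb comes from the function $J(s):=\Pr(\mathrm{Bin}(k,s)\geq2)$. From $J'(s)=k(k-1)s(1-s)^{k-2}$ we get
\begin{equation}
\label{jump}
J(0)=0,\qquad0\leq J'(s)\leq\min(n,n^2s),\qquad J'\geq cn\ \text{ on }[1/n,2/n].
\end{equation}
Also, $J'$ is negligible on $[1/4,1]$.

\begin{lemma}
\label{lem_game}
Let $F_0$ and $F_1$ have cost $C$, and let $a$ be an action. Then there are a constant $\alpha>0$ and an $(n,m)$-game in which $\Phi-\frac12-\alpha\big(F_0+J(x_a)F_1\big)$ is negligible in $C^1(\Delta)$.
\end{lemma}
\begin{proof}
Let $v_0$ and $v_1$ represent $F_0$ and $F_1$ using the actions of players $1,\ldots,k$. Let $I$ be the indicator that at least two of the players $k+1,\ldots,2k$ choose $a$. For a small constant $\alpha$, the function $\frac12+\alpha(v_0+Iv_1)$ takes values in $[0,1]$. Let $u$ be its average over all permutations of the players. This averaging does not change $\mathbb{E}_x$.
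\end{proof}

\section{Persistent Best-Response Errors}
\label{sec_errors}
Two features of the construction supply the logarithms in Theorem \ref{thm_errors}. The oscillations have small amplitude, so \eqref{cost} permits frequencies of order $\sqrt{n\log n}$. In addition, every pass through the corridor changes the probability of one rare action by a power of $n$, and errors involving a rare action are cheap.

\subsection{A Nearly Critical Arc}
Let $p:=m-2$ and $K:=\beta\sqrt{n\log n}$, where $\beta$ is a small constant chosen below. Write $s:=x_{m-1}$, and introduce the variables
$$y_j:=10mx_j-3\quad(1\leq j\leq p),\qquad z:=\sigma\big(4n^{1/5}s-2\big)\Big(-3-\frac{20\log s}{\log n}\Big),$$
with $z=0$ for $s\leq0$. They are mild on $(-2,2)^m$. As $s$ increases from $n^{-1/5}$ to $n^{-1/10}$, the factor $\sigma$ equals $1$ and $z$ decreases from $1$ to $-1$. Define
$$G(y,\zeta):=y+K^{-1}\sin(Ky)\big(\cos(Ky)-2\zeta\big),$$
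so that
\begin{equation}
\label{dG}
\partial_yG=2\cos(Ky)\big(\cos(Ky)-\zeta\big),\qquad\partial_\zeta G=-2K^{-1}\sin(Ky).
\end{equation}
Put $H_{p+1}:=z$, then $H_j:=G(y_j,H_{j+1})$ for $j=p,\ldots,1$, and finally
$$H:=H_1+(2/K)^pz.$$
We have $H=y_1+T/K$, where $T$ is a sum of boundedly many terms $Ae^{i\omega\cdot x}$ with $A$ mild and $|\omega|\leq CK$. Moreover, $|T|\leq C$ and $|\nabla T|\leq CK$. In particular, $\sigma(H)=1$ near $\Delta\cap\{y_1\geq1\}$ and $\sigma(H)=0$ near $\Delta\cap\{y_1\leq-1\}$.

\begin{lemma}
\label{lem_arc}
There is a continuous arc in $\Delta\cap\{x_m\geq1/4\}$, running from $y_1=1$ to $y_1=-1$, on which $D_aH\leq CK^{-p}/\log n$ for every $a$.
\end{lemma}
\begin{proof}
The function $\varphi(y):=G(y,\cos Ky)=y-\sin(2Ky)/(2K)$ is a homeomorphism of $\mathbb{R}$. Given $y_1\in[-1,1]$, define successively
$$y_{j+1}:=\varphi^{-1}(\cos Ky_j)\quad(1\leq j<p),\qquad z:=\cos Ky_p,\qquad s:=n^{-(z+3)/20}.$$
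Since $|y_j|\leq2$, these values determine a point of $\Delta$ with $x_m\geq1/4$, which depends continuously on $y_1$.

Downward induction on $j$ gives $H_{j+1}=\cos Ky_j$ at this point. By \eqref{dG} and the chain rule, $\partial H/\partial y_j=0$ for all $j$, and $0\leq\partial H/\partial z\leq2(2/K)^p$. Hence $\nabla H=-\mu e_{m-1}$ with $0\leq\mu\leq CK^{-p}/(s\log n)$. It follows that $D_aH\leq\mu s\leq CK^{-p}/\log n$.
\end{proof}

\begin{lemma}
\label{lem_arcgame}
Let $F:=J(x_m)\sigma(H)$. For a small enough constant $\beta$, there are a constant $\alpha>0$ and an $(n,m)$-game with $|D_a\Phi-\alpha D_aF|\leq CK^{-p-1}$ on $\Delta$ for every $a$.
\end{lemma}
\begin{proof}
Taylor's formula with integral remainder gives
$$\sigma(H)=F_1+E,\qquad F_1:=\sum_{j=0}^m\frac{\sigma^{(j)}(y_1)T^j}{j!\,K^j},\qquad|E|\leq CK^{-m-1},\qquad|\nabla E|\leq CK^{-m}.$$
The term $j=0$ is mild and has cost $C$. The other terms have frequencies at most $C\beta\sqrt{n\log n}$, so by \eqref{cost} their total cost is $Cn^{C\beta^2}/K$. Fix $\beta$ so that this tends to zero. Now apply Lemma \ref{lem_game} with $F_0=0$. By \eqref{jump}, the gradient of the omitted term $J(x_m)E$ is at most $C(nK^{-m-1}+K^{-m})\leq CK^{-p-1}$.
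\end{proof}

\subsection{Proof of Theorem \ref{thm_errors}}
Take the game of Lemma \ref{lem_arcgame}. Consider the following path from $(e_1+e_m)/2$ to $e_1$.\\
(a) Go straight to the start of the arc. Near this segment $F=J(x_m)$, and $J'(x_m)$ is negligible.\\
(b) Follow the arc.\\
(c) Go straight to $e_2$. Near this segment $F=0$.\\
(d) Follow the edge from $e_2$ to $e_1$. Here $x_m=0$, so $\nabla F=0$ by \eqref{jump}.

By \eqref{def_g} and Lemmas \ref{lem_arc} and \ref{lem_arcgame}, the whole path satisfies $g\leq CK^{-p}/(n\log n)$. It therefore lies in the relatively open set $\{g<\epsilon/2\}$, where $\epsilon:=C(n\log n)^{-m/2}$ with a large enough constant.

Push the path slightly into $\Omega$ and approximate it by a polygonal path. We obtain a point $X\in\Omega$ near $e_1$, with $X_m<1/n$, and a polygonal path in $\Omega\cap\{g<\epsilon/2\}$ from $X':=(X+e_m)/2$ to $X$. The segment $[X,X']$ closes it into a loop. Near this segment $F=J(x_m)$. Hence $e_m$ is an $\epsilon$-best response on the segment, and by \eqref{jump} we have $g\geq c$ at its point with $x_m=1/n$.

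It remains to drive the process around the loop. If $b\in\Delta$ satisfies $b\leq2x$ coordinatewise, then
$$\sum_ab_a\big(\max_{a'}u_{a'}(x)-u_a(x)\big)\leq2g(x).$$
The coordinates of $x$ are bounded away from zero on the polygonal path. So there is a fixed length such that $b=x+v$ is an $\epsilon$-best response there for every shorter tangent vector $v$. Take $v$ along the current side, and shorten it when necessary to land exactly on the next vertex.

On $[X,X']$ play $e_m$. If a step would overshoot $X'$, play instead the mixture of $e_m$ and $x(t)$ that lands on $X'$. This is allowed once the steps are small, because $g<\epsilon/2$ near $X'$. Start at $X$, and play $b=X$ until all remaining steps are that small. By A.\ref{a_sum} the loop is traversed infinitely often, and by A.\ref{a_step} each of its points is a limit point of the process. \hfill$\square$

\section{Constant Step Sizes}
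\label{sec_steps}
Fix $\gamma\in[h^m,1/n]$, which is the range in Theorem \ref{thm_steps}. A process that alternates between two actions crosses a ridge of the payoff at every step. If the ridge has curvature $h^{-2}$, these actions remain best responses even when the ridge slopes downward at a rate of order $\gamma h^{-2}$. A ridge of length $h$ can thus lose a payoff of order $\gamma/h\geq h^d$, and the simplex has room for about $h^{-d}$ such ridges. We first construct the orbit and then fit a game to it.

\subsection{The Route}
\begin{lemma}
\label{lem_route}
There are actions $a_1,\ldots,a_N$, with $a_j\neq a_{j+1}$ (indices modulo $N$), and a closed oriented polygon in $\Delta$ with consecutive sides $S_1,T_1,\ldots,S_N,T_N$, some $T_j$ being empty, such that:\\
(i) $S_j$ points toward $e_{a_j}$, and $T_j$ points toward $(e_{a_j}+e_{a_{j+1}})/2$;\\
(ii) nonempty sides have length at least $ch$, nonadjacent sides are at least $ch$ apart, and adjacent sides enclose an angle of at least $c$;\\
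(iii) $N\leq Ch^{-d}$, and at least $ch^{-d}$ of the $T_j$ are nonempty;\\
(iv) at the end of $S_j$ we have $1-x_{a_j}-x_{a_{j+1}}\geq c$ and, if $T_j$ is nonempty, $|x_{a_j}-x_{a_{j+1}}|\leq\frac14(1-x_{a_j}-x_{a_{j+1}})$;\\
(v) $(a_{N-1},a_N,a_1)=(1,2,3)$, the side $T_{N-1}$ ends at $(e_1+e_2)/2$, all other $T_j$ have length at most $Ch$, $T_N$ is empty, and $S_1$ has length at least $c$.
\end{lemma}
\begin{proof}
Use the coordinates $\xi_a=\log(x_a/x_m)$, $a\leq d$, on $\Omega$. Motion toward $e_a$ becomes motion in a fixed direction $v_a$, where $v_1,\ldots,v_d$ are the unit vectors and $v_m=-(1,\ldots,1)$. Let $K$ be the largest multiple of $200$ not exceeding $1/h$. Identify $\nu\in\mathbb{Z}^d$ with the point $\xi=\beta\nu/K$, where $\beta$ is a small constant.

Traverse the grid $\{0,100,\ldots,K\}^d$ row by row in serpentine order. The grid has an odd number of points per side, so we can start at $P=(0,K,\ldots,K)$ and finish at the opposite corner $P'=(K,0,\ldots,0)$. The numbers of edges traversed in positive and in negative directions differ by $O(K)$. As $d\geq2$, at least $cK^d$ edges have a direction $-v_a$. Add an initial segment from $P-Kv_m$ to $P$ and a final segment from $P'$ to $P'+Kv_1$.

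Split this path into unit steps, and replace each step $-v_a$ by the $d$ steps $v_b$, $b\neq a$, which have the same sum. A replacement stays within sup-distance $1$ of its starting point. So a lattice point can be revisited only within ten steps of the original path. Erase these short loops in chronological order. The result is a self-avoiding path of at most $CK^d$ steps from $\{v_1,\ldots,v_m\}$. Along each grid edge of direction $-v_a$, it has a subpath whose displacement is within sup-distance $30$ of $-100v_a$. Such a displacement is not a positive multiple of any $v_b$, so the subpath has a corner. There are thus at least $cK^d$ corners.

Close the path as follows. From its end go straight to $(e_1+e_2)/2$; this is $T_{N-1}$. Move toward $e_2$ until $x_2/x_1=e^\beta$; this is $S_N$. Then move toward $e_3,\ldots,e_m$ in turn so as to reach $P-Kv_m$, where also $x_2/x_1=e^\beta$. The last of these segments merges with the first side of the lattice path.

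The added segments do not depend on $n$. The interior of $T_{N-1}$ lies in $\{\xi_1>2\beta,\ x_1>x_2\}$, the interior of the last segment lies in $\{\xi_2>2\beta,\ x_1<x_2\}$, and the interiors of the others lie in distinct open faces of the boundary. So they create no crossings. Two lattice steps without a common endpoint are at distance at least $c$ in lattice units, and no two of the directions $v_a$ are opposite. The change of coordinates has bounded distortion on the region used. Hence (ii) holds for the closed path.

Finally, let $\tau$ be a small constant multiple of $h$. At each lattice corner $X$, where the direction changes from $v_a$ to $v_b$, cut the corner with the segment from $(X-\tau e_a)/(1-\tau)$ to $(X+\tau e_b)/(1+\tau)$. It points toward $(e_a+e_b)/2$, and we take it as the corresponding $T_j$. These cuts preserve (ii). The corners between the actions $2,3,\ldots,m$ on the closing part are left uncut, and at them $x_1\geq c$. Every nonempty $T_j$ starts within $O(\beta)$ of the barycenter. This gives (iv) for small $\beta$.
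\end{proof}

\subsection{The Periodic Orbit}
Each side of the polygon moves a fraction $s\geq ch$ of the way to the point named in Lemma \ref{lem_route}(i). We replace the side by a \emph{block} of pure actions. For $S_j$, play $a_j$ a number $p$ of times, with $|(1-\gamma)^p-(1-s)|\leq\gamma$. For a nonempty $T_j$, play the pair $a_j,a_{j+1}$ a number $q$ of times, with $|(1-\gamma)^{2q}-(1-s)|\leq2\gamma$. For $T_{N-1}$, where $s=1$, take the least $q$ with $(1-\gamma)^{2q}\leq n^{-3m}$.

Under the update $x\mapsto x+\gamma(e_a-x)$, each block is a contraction of $\Delta$ with ratio at most $1-ch$. It sends the start of its side to within $C\gamma$ of the end. The composition of all blocks has a fixed point, which generates a periodic sequence $x(t)$.

Let $E$ be the largest distance between a vertex of the polygon and the corresponding point of this sequence. Then $E\leq(1-ch)E+C\gamma$, so
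$$E\leq C\gamma/h\leq C/(nh)=o(h).$$
Within a block the sequence stays within $O(\gamma)$ of the segment joining the block's endpoints. Hence each block stays within $o(h)$ of its side. We say that $x(t)$ \emph{belongs} to the block containing the action played from $x(t)$, and we call that action the \emph{prescribed} one.

\subsection{Local Payoffs}
Say that $f$ \emph{selects $a$ at $x$ with margin $\mu$} if $D_af(x)\geq D_{a'}f(x)+\mu$ for all $a'\neq a$. For each $j$ we construct a function $f_j$ that selects the prescribed action throughout the blocks of $S_j$, $T_j$ and $S_{j+1}$.

Fix $j$ and write $a=a_j$, $b=a_{j+1}$. Define the affine functions
$$r:=x_a+x_b,\qquad w:=x_a-x_b-w_0(1-r).$$
If $T_j$ is empty, take $w_0=0$. Otherwise let $\bar w:=\gamma/(2-\gamma)$, and choose $w_0$ so that $w=-\bar w$ at the first point of the block of $T_j$. By Lemma \ref{lem_route}(iv), $|w_0|\leq1/2$.

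Along the three blocks $r$ is strictly increasing. Let $x(t_1)$ be the first point of the block of $S_{j+1}$, and let $r_j$ be the average of $r(x(t_1-1))$ and $r(x(t_1))$. At every point of the three blocks,
\begin{equation}
\label{gap}
|r-r_j|\geq\tfrac12\gamma\big(1-r(x(t_1))\big)\geq\begin{cases}c\gamma,&j\neq N-1,\\ c\gamma n^{-3m},&j=N-1.\end{cases}
\end{equation}

Let $\kappa:=n^{-m}$. The constants $M_j$ and $\Lambda$ below will be chosen in Section \ref{sec_glue}. If $T_j$ is empty, put $\ell_j:=0$ and
$$f_j:=M_j+\kappa\big((r_j-r)w+r\big),$$
with the additional term $\Lambda J(x_3)$ when $j=N$.

If $T_j$ is nonempty, then $r$ increases by at least $ch$ along it. Let $r_j^*$ be the value of $r$ at its midpoint. Choose a constant $c_0$, the same for all $j$, so that
$$\chi(r):=\sigma'\Big(\frac{r-r_j^*}{c_0h}\Big)$$
is supported in the middle third of the range of $r$ on $T_j$. Put $\ell_j:=c_0h^d/4$ and
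$$f_j:=M_j+\kappa(r-r_j)w^2+h^{-2}\chi(r)(\bar w^2-w^2)-\ell_j\,\sigma\Big(\frac{r-r_j^*}{c_0h}\Big).$$
The third term is the ridge, and the fourth is the payoff lost along it.

\begin{lemma}
\label{lem_select}
If $0\leq\Lambda\leq C$, then $f_j$ selects the prescribed action with margin $n^{-C}$ at every point belonging to the blocks of $S_j$, $T_j$ and $S_{j+1}$.
\end{lemma}
\begin{proof}
Let $f$ be a function of $(r,w)$. Up to a common additive term, $D_af$ equals $\partial_rf+\partial_wf$, $D_bf$ equals $\partial_rf-\partial_wf$, and the derivative toward any other vertex equals $-w_0\partial_wf$. Suppose that
\begin{equation}
\label{slope}
\partial_rf\geq-\tfrac14|\partial_wf|.
\end{equation}
Then $f$ selects $a$ if $\partial_wf>0$ and selects $b$ if $\partial_wf<0$, in both cases with margin $|\partial_wf|/4$.

Let $T_j$ be empty, and ignore the term $\Lambda J(x_3)$ for the moment. Then $\partial_wf_j=\kappa(r_j-r)$ and $\partial_rf_j=\kappa(1-w)\geq0$. By \eqref{gap} the prescribed action is selected with margin $c\kappa\gamma\geq cn^{-3m/2}$. For $j=N$ the extra term favors action $3$ over each other action by $\Lambda J'(x_3)$. This only helps on the block of $S_1$. On the block of $S_N$ we have $x_3\leq n^{-3m}$, so by \eqref{jump} its effect is at most $Cn^{2-3m}=o(n^{-3m/2})$.

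Now let $T_j$ be nonempty. Playing $a$ maps $w$ to $(1-\gamma)w+\gamma$, and playing $b$ maps it to $(1-\gamma)w-\gamma$. So in the block of $T_j$, we have $w=-\bar w$ when $a$ is prescribed and $w=\bar w$ when $b$ is prescribed. In the blocks of $S_j$ and $S_{j+1}$ we have $w\leq-\bar w$, and $\chi$ vanishes nearby. Therefore
$$\partial_wf_j=-2w\big(\kappa(r_j-r)+h^{-2}\chi(r)\big)$$
is positive where $a$ is prescribed and negative where $b$ is prescribed. By \eqref{gap} its modulus is at least $n^{-C}$.

The product $\chi'(r)(\bar w^2-w^2)$ vanishes at all these points. Since $2\bar w\geq\gamma\geq h^{d+1}$,
$$\partial_rf_j=\kappa w^2-\tfrac14h^{d-1}\chi(r)\geq-\tfrac12\bar wh^{-2}\chi(r)\geq-\tfrac14|\partial_wf_j|.$$
This is \eqref{slope}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_steps}}
\label{sec_glue}
Set $M_N:=0$ and $M_{j-1}:=M_j+\ell_{j-1}-4\kappa$ for $j=N,\ldots,2$. Set
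$$\Lambda:=M_1-4\kappa=\sum_j\ell_j-4N\kappa.$$
By Lemma \ref{lem_route}(iii), $c\leq\Lambda\leq C$ and $|M_j|\leq C$. Apart from the term $\Lambda J(x_3)\in[0,\Lambda]$, the function $f_j$ is within $2\kappa$ of $M_j$ on the block of $S_j$, and within $2\kappa$ of $M_j-\ell_j$ on the block of $S_{j+1}$. Consequently, for every $j$ modulo $N$,
\begin{equation}
\label{order}
f_j\geq f_{j-1}\quad\text{on the block of }S_j.
\end{equation}

Let $\vartheta_j$ be the composition of $\sigma$ with an increasing affine function of $x_{a_j}$, chosen to equal $0$ on the first third of $S_j$ and $1$ on the last third. The slope can be taken to be $O(1/h)$, so $\vartheta_j$ is mild. For a small constant $\rho$, define
$$F:=\begin{cases}(1-\vartheta_j)f_{j-1}+\vartheta_jf_j&\text{within distance $\rho h$ of }S_j,\\ f_j&\text{within distance $\rho h$ of }T_j.\end{cases}$$
By Lemma \ref{lem_route}(ii), two of these neighborhoods overlap only within $C\rho h$ of a common vertex. There the two formulas agree. Near $S_j$,
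$$\nabla F=(1-\vartheta_j)\nabla f_{j-1}+\vartheta_j\nabla f_j+(f_j-f_{j-1})\nabla\vartheta_j.$$
On the block of $S_j$ the last term is a nonnegative multiple of $e_{a_j}$, by \eqref{order}. Lemma \ref{lem_select} now shows that $F$ selects the prescribed action with margin $n^{-C}$ at every $x(t)$.

Next we turn $F$ into a game. For small $\rho$ the ridge terms vanish on the neighborhoods of the sides $S_j$. On the neighborhood of $T_j$ the affine function $w/h$ is bounded, because $w=o(h)$ at both ends of $T_j$. So the ridge terms are mild. Hence $F=F_0+J(x_3)F_1$, with $F_0$ and $F_1$ mild within distance $\rho h$ of the polygon.

Extend $F_0$ and $F_1$ to $\mathbb{R}^m$ by multiplying them by a mild cutoff that equals $1$ within distance $\rho h/3$ of the polygon and $0$ beyond distance $2\rho h/3$. Such a cutoff is obtained by convolving the indicator of the $\rho h/2$-neighborhood with a rescaled copy of $\prod_a\sigma'(x_a)$. By \eqref{cost} both extensions have cost $C$.

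Lemma \ref{lem_game} gives a game in which $D_a\Phi-\alpha D_aF$ is negligible at every $x(t)$. Since $D_a\Phi-D_{a'}\Phi=n(u_a-u_{a'})$, the prescribed action is the unique best response at $x(t)$. Thus $x(t)$ is an ECFP process, and (i) holds.

In the block of $S_1$, the coordinate $x_3$ starts below $1/n$ and increases by at most $\gamma\leq1/n$ per step. So some point of the block has $x_3\in[1/n,2/n]$. Near that point $F=f_N$, and \eqref{jump} gives
$$D_3F\geq\Lambda(1-x_3)J'(x_3)-C\kappa\geq cn.$$
By \eqref{def_g}, this proves (ii).

The orbit is finite and its best responses are unique. They therefore remain the same on balls of a common radius around its points, for all utilities close enough to $u$. A process starting in one of these balls plays the same actions as the orbit, and its distance from the corresponding orbit point shrinks by the factor $1-\gamma$ at each step. This proves (iii). \hfill$\square$

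\section{Conclusions}
\label{sec_concl}
For single-class ECFP in symmetric identical interests games with a fixed number $m\geq3$ of actions, the step sizes and best-response errors need not vanish. If both stay below a small multiple of $(n\log n)^{-m/2}$, the limiting regret is small in every game with payoffs in $[0,1]$. For errors with mixed actions, this order cannot be improved. For step sizes, it cannot be improved by more than a power of $\log n$.

The examples are worst-case and require $n$ to be large in terms of $m$. We have not determined the exact power of $\log n$ for step sizes, the best-response margin when only pure actions are allowed, or the margins for partitions with several classes.

\section*{Appendix}
\begin{lemma}
\label{lem_curv}
In an $(n,m)$-game, for $x,b\in\Delta$ and $0\leq s\leq1/2$,
$$\Big|\frac{d^2}{ds^2}\Phi\big(x+s(b-x)\big)\Big|\leq40n^2\sum_a\frac{b_a}{1+nx_a}.$$
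\end{lemma}
\begin{proof}
Let $y:=x+s(b-x)$, so that $y\geq x/2$ and $b-x=(b-y)/(1-s)$. The second derivative equals
$$\frac{n(n-1)}{(1-s)^2}\sum_{a,a'}b_ab_{a'}\,U(e_a-y,e_{a'}-y,y,\ldots,y).$$
Split the players into two groups, each of size at least $n/3$. On a group of size $l$, let $\nu_a$ be the symmetrization of the signed measure $(e_a-y)\otimes y^{\otimes(l-1)}$. Its total variation norm is at most $2$. If $y_a>0$, it has density $N_a/(ly_a)-1$ with respect to $y^{\otimes l}$, where $N_a$ counts the players choosing $a$. Its norm is then also at most $(ly_a)^{-1/2}$, by the Cauchy--Schwarz inequality. In all cases the squared norm is at most
$$\min\Big(4,\frac6{nx_a}\Big)\leq\frac{10}{1+nx_a}=:\varrho_a^2.$$
By symmetry of $u$, the number $U(e_a-y,e_{a'}-y,y,\ldots,y)$ is the integral of $u$ against $\nu_a$ on the first group and $\nu_{a'}$ on the second. Its modulus is at most $\varrho_a\varrho_{a'}$. The second derivative is thus bounded by $4n^2(\sum_ab_a\varrho_a)^2\leq4n^2\sum_ab_a\varrho_a^2$.
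\end{proof}

\begin{lemma}
\label{lem_degree}
In an $(n,m)$-game, for $0<\theta\leq1/2$ there is a polynomial $P$ of degree at most $\min\big(n,C\sqrt{n\log(n/\theta)}\big)$ with $\|\Phi-P\|_{C^1(\Delta)}\leq\theta^2$.
\end{lemma}
\begin{proof}
Write $\Phi=\sum_\nu u_\nu B_\nu$, where $B_\nu=\binom n\nu x^\nu$, $|\nu|=n$, are the Bernstein basis polynomials and $u_\nu\in[0,1]$. Use the inner product of the uniform probability measure on $\Delta$. The Bernstein--Durrmeyer operator is
$$\mathcal{M}f:=\sum_\nu\frac{\langle f,B_\nu\rangle}{\langle1,B_\nu\rangle}B_\nu.$$
By \cite{derriennic}, every polynomial of degree $j\leq n$ that is orthogonal to all polynomials of lower degree is an eigenfunction of $\mathcal{M}$, with eigenvalue
$$\prod_{i=0}^{j-1}\frac{n-i}{n+d+1+i}\leq e^{-j(j-1)/(2n)}.$$
Let $P$ be the orthogonal projection of $\Phi$ onto the polynomials of degree at most $K$, and let $R:=\Phi-P$. Since $\sum_\nu u_\nu^2\langle1,B_\nu\rangle\leq1$, the Cauchy--Schwarz inequality gives
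$$\|R\|_2^4=\Big(\sum_\nu u_\nu\langle R,B_\nu\rangle\Big)^2\leq\langle R,\mathcal{M}R\rangle\leq e^{-K^2/(2n)}\|R\|_2^2.$$
Markov's inequality on a convex body \cite{wilhelmsen} states that $\|\nabla R\|_\infty\leq Cn^2\|R\|_\infty$ for polynomials of degree at most $n$. It implies that $|R|\geq\|R\|_\infty/2$ on a set of measure at least $cn^{-2d}$. Hence $\|R\|_{C^1(\Delta)}\leq Cn^{d+2}e^{-K^2/(4n)}$. Take $K=\lceil C\sqrt{n\log(n/\theta)}\rceil$ with $C$ large.
\end{proof}

\begin{lemma}
\label{lem_cost}
Let $A$ be mild on $(-2,2)^m$, and let $|\omega|\leq L\sqrt n$ with $1\leq L\leq\log n$. Then $\operatorname{Re}(Ae^{i\omega\cdot x})$ has cost $Ce^{CL^2}$.
\end{lemma}
\begin{proof}
After multiplying by a fixed mild cutoff equal to $1$ near $\Delta$, we may assume that $A$ has compact support. Write $f(x):=A(x)e^{i\omega\cdot x}=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$, and let $R:=2L\sqrt n$. For $|\xi|\geq R$ we have $|\xi-\omega|\geq|\xi|/2$. Integrating by parts $\lceil\log n\rceil$ times in the largest coordinate of $\xi-\omega$ gives
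$$|\hat f(\xi)|\leq C\Big(\frac{C\sqrt n}{|\xi|\log n}\Big)^{\lceil\log n\rceil}.$$
Fix a smooth function $\psi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. By this estimate, replacing $\hat f(\xi)$ by $\hat f(\xi)\psi(\xi/R)$ changes $f$ negligibly in $C^1$.

We now use the standard device of sampling a Poisson number of players. With $\lambda:=k/10$, define
$$v(Y_1,\ldots,Y_k):=\sum_{j=0}^ke^{-\lambda}\frac{\lambda^j}{j!}\int\hat f(\xi)\psi(\xi/R)\prod_{l=1}^j\Big(1+\frac{i\xi_{Y_l}}\lambda\Big)d\xi.$$
For $x\in\Delta$,
$$\mathbb{E}_xv=\int\hat f(\xi)\psi(\xi/R)\,e^{-\lambda}\sum_{j=0}^k\frac{(\lambda+i\xi\cdot x)^j}{j!}\,d\xi.$$
Summing over all $j\geq 0$ would give the factor $e^{i\xi\cdot x}$. On the support of the integrand $|\lambda+i\xi\cdot x|\leq2\lambda$, and $\sum_{j\geq k}(2\lambda)^j/j!\leq2(e/5)^k$. So $\mathbb{E}_xv-f$ is negligible in $C^1(\Delta)$.

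It remains to bound $v$. The product in its definition equals $e^{i\xi\cdot p}\mu(\xi)$, where
$$p:=\lambda^{-1}\sum_{l\leq j}e_{Y_l},\qquad\mu(\xi):=\prod_{l\leq j}\Big(1+\frac{i\xi_{Y_l}}\lambda\Big)e^{-i\xi_{Y_l}/\lambda}.$$
Every complex $\zeta$ satisfies $|(1+\zeta)e^{-\zeta}|\leq e^{|\zeta|^2/2}$. Hence $|\mu(\xi)|\leq e^{CL^2}$ for complex $\xi$ with $|\xi|\leq3R$. By Cauchy's estimates, the derivatives of $\psi(\xi)\mu(R\xi)$ up to order $m+1$ are at most $Ce^{CL^2}$. Its inverse Fourier transform therefore has $L^1$ norm at most $Ce^{CL^2}$. By dilation the same holds for $\psi(\xi/R)\mu(\xi)$. Each integral in the definition of $v$ is the convolution of $f$ with such a kernel, evaluated at $p$. Thus $|v|\leq Ce^{CL^2}\|f\|_\infty$, and $\operatorname{Re}v$ is the required function.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ecfp} B. Swenson, S. Kar, and J. Xavier, ``Empirical centroid fictitious play: An approach for distributed learning in multi-agent games,'' arXiv:1304.4577, 2013.
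\bibitem{source} B. Swenson, S. Kar, and J. Xavier, ``On robustness properties in empirical centroid fictitious play,'' arXiv:1504.00391, 2015.
\bibitem{bhs} M. Bena\"im, J. Hofbauer, and S. Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol. 44, 2005.
\bibitem{lc} D. S. Leslie and E. J. Collins, ``Generalised weakened fictitious play,'' \emph{Games Econ. Behav.}, vol. 56, 2006.
\bibitem{skxl} B. Swenson, S. Kar, J. Xavier, and D. S. Leslie, ``Robustness properties in fictitious-play-type algorithms,'' arXiv:1609.08830, 2016.
\bibitem{cop} O. Candogan, A. Ozdaglar, and P. A. Parrilo, ``Dynamics in near-potential games,'' \emph{Games Econ. Behav.}, vol. 82, 2013.
\bibitem{td} V. B. Tadi\'c and A. Doucet, ``Asymptotic bias of stochastic gradient search,'' arXiv:1709.00291, 2017.
\bibitem{blmp} J. Bolte, T. Le, \'E. Moulines, and E. Pauwels, ``Inexact subgradient methods for semialgebraic functions,'' arXiv:2404.19517, 2024.
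\bibitem{ppsc} I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, ``Exponential lower bounds for fictitious play in potential games,'' arXiv:2310.02387, 2023.
\bibitem{apps} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' arXiv:2601.23248, 2026.
\bibitem{yomdin} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol. 264, 1983.
\bibitem{dk} D. D'Acunto and K. Kurdyka, ``Bounding the length of gradient trajectories,'' \emph{Ann. Polon. Math.}, vol. 127, 2021.
\bibitem{whitney} H. Whitney, ``A function not constant on a connected set of critical points,'' \emph{Duke Math. J.}, vol. 1, 1935.
\bibitem{hurley} M. Hurley, ``Chain recurrence, semiflows, and gradients,'' \emph{J. Dynam. Differential Equations}, vol. 7, 1995.
\bibitem{go} M. G\"urb\"uzbalaban and M. L. Overton, ``On Nesterov's nonsmooth Chebyshev--Rosenbrock functions,'' \emph{Nonlinear Anal.}, vol. 75, 2012.
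\bibitem{milnor} J. Milnor, ``On the Betti numbers of real varieties,'' \emph{Proc. Amer. Math. Soc.}, vol. 15, 1964.
\bibitem{derriennic} M.-M. Derriennic, ``On multivariate approximation by Bernstein-type polynomials,'' \emph{J. Approx. Theory}, vol. 45, 1985.
\bibitem{wilhelmsen} D. R. Wilhelmsen, ``A Markov inequality in several dimensions,'' \emph{J. Approx. Theory}, vol. 11, 1974.
\end{thebibliography}

\end{document}
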